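# L¹-convergence of smoothing densities in planar hidden Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract** A nearest-neighbour Gibbs field on a square of $\mathbb Z^2$ is observed through independent noise at each site, and its smoothing densities are computed from an estimated model. We assume that the state space is compact, that the interaction is Lipschitz, that the interaction and the emission density are bounded above and below, and that the emission operator is injective. We prove that the $L^1$ error, averaged over sites and observations, tends to zero with the model error per site, uniformly in the size of the square. No mixing, uniqueness or weak interaction condition is imposed. The proof rests on a forgetting property. This property also shows that every stationary finite-state Markov field on $\mathbb Z^2$, seen through non degenerate injective noise, is conditionally mixing, which proves the stationary planar case of a conjecture of Rebeschini and van Handel. Two Markov fields with forbidden configurations show that the conjecture is false without stationarity, and that the forgetting property fails on $\mathbb Z^3$.

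**Keywords** Conditional mixing · Hidden Markov random fields · Non parametric estimation · Phase transitions · Smoothing · Stability

**AMS Classifications** 62M40 · 60G60 · 62G07 · 93E14 · 82B44

## 1 Introduction

A hidden Markov random field is a state space model whose time axis is replaced by a lattice. Each site carries a hidden state, which interacts with its neighbours, and a noisy observation of that state. Such models have served to restore maps and images since Besag (1974) and Geman and Geman (1984). The restoration uses the smoothing densities, that is, the conditional densities of each state given all the observations.

On the line, Monbet et al. (2008) showed how to learn these densities. They estimate the model non parametrically from a record in which both components are seen, and prove that the plug-in smoothing densities converge in $L^1$, uniformly in the length of the observed sequence. Their main hypothesis is a two-sided bound on the transition density, which forces exponential forgetting. Other perturbation bounds on the line are given by Le Gland and Oudjane (2004), De Castro et al. (2017) and Del Moral and Gerber (2026). Monbet et al. apply their method to the reconstruction of waves from wind at one buoy. The same task along a coast, or over a map, is indexed by $\mathbb Z^2$.

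In the plane, two-sided bounds no longer give forgetting. They allow the Ising model at low temperature, whose marginals can move by a fixed amount under an arbitrarily small error in the interaction. The classical remedy is Dobrushin's condition, which requires weak interactions (Georgii 1988). Much less is known beyond it. Rebeschini and van Handel (2015) found that conditioning on observations can even create a phase transition. They conjectured (Sect. 5 of their paper) that a mixing binary Markov field stays mixing conditionally when each spin is observed through symmetric noise, and they proved this under a monotonicity assumption. For related problems on amenable graphs, El Alaoui and Montanari (2021) obtained the optimality of local estimators when a small fraction of the states is revealed.

The present paper shows that in the plane the observation noise itself provides the stability, whatever the strength of the interaction.

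- Theorem 1 is a forgetting bound for stationary planar fields observed in non degenerate noise. It assumes that the information shared by a square and its complement is at most proportional to the perimeter. Corollary 1 deduces the stationary planar case of the conjecture.
- Theorem 2 and Corollary 2 give the $L^1$ convergence of plug-in smoothing densities on squares of any size, under two-sided bounds, Lipschitz regularity and injectivity of the emission. The error is averaged over sites and observations.
- Theorem 3 disproves the conjecture for non stationary fields. Theorem 4 shows that Theorem 1 fails in dimension three. Both examples have forbidden configurations.

The rates are very slow, and we do not claim that they are optimal.

The forgetting bound follows the idea of Imry and Ma (1975): in a square of side $\ell$, the fluctuations of the noise and the effect of the boundary are both of order $\ell$. Aizenman and Wehr (1990) made this idea rigorous. Chatterjee (2018) and Dario et al. (2024) obtained iterated logarithmic rates. These works treat independent disorder and, in the absence of monotonicity, control signed spatial averages. Here the disorder is the observed field, which is dependent and may be discrete, and we need absolute errors. We replace monotonicity by the fact that adding noise cannot help an estimator, in a form close to the area theorem of Méasson et al. (2009). The use of mutual information in place of mixing is borrowed from work on prediction (Sharan et al. 2018; Park and Tu 2026). To pass from forgetting to stability we reveal a sparse set of states, a device used by Montanari (2008), and apply an entropy inequality going back to Marton (1986).

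Section 2 sets out the model and the estimates. Forgetting is proved in Sect. 3 and the convergence of the smoothing densities in Sect. 4. The counterexamples are built in Sect. 5.

## 2 Problem statement

### 2.1 Hidden Markov random field

Let $\mathcal S$ and $\mathcal Y$ be standard Borel spaces with probability measures $\mu$ and $\nu$. Probability density functions (pdf) and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ refer to these measures or to their products. We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information.

A square of side $\ell$ has $\ell^2$ sites, and $\Lambda_m=\{-m,\dots,m\}^2$. The set $\partial V$ consists of the sites outside $V$ with a neighbour in $V$. The *border* of a square consists of its sites with a neighbour outside it. Complements are taken in the index set of the field. A field $S$ is *Markov* if, for each finite $V$, the law of $S_V$ given $S_{V^c}$ depends only on $S_{\partial V}$.

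**(M1)** The state field $S$ lives on a square $\Lambda$ of side $L$. Its pdf is proportional to $\psi(s)\prod_{uv}a(s_u,s_v)$, where the product runs over the edges of $\Lambda$, $a$ is symmetric, and $\psi>0$ depends only on the states of the border.

**(M2)** Given $S$, the observations $Y_v$ are independent, with pdf $b(\cdot|S_v)$.

The free boundary condition is $\psi=1$. The restriction to $\Lambda$ of any Gibbs measure on $\mathbb Z^2$ with interaction $a$ also satisfies (M1).

In Sect. 4 we assume that, for some $\kappa\ge2$:

$[\mathcal A]$
1. $\mathcal S$ is a compact metric space, $a$ is $\kappa$-Lipschitz in each variable, and $\kappa^{-1}\le a\le\kappa$.
2. $\kappa^{-1}\le b\le\kappa$.
3. The operator $Bg=\int b(\cdot|s)g(s)\mu(ds)$ is injective on $L^2(\mu)$.

The constant $\kappa$ may be arbitrarily large. The von Mises densities used in the simulations of Monbet et al. (2008) satisfy $[\mathcal A]$, since their Fourier coefficients do not vanish. Unless stated otherwise, $C$ denotes a constant depending only on $\kappa$.

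We measure injectivity as follows. Let $\mathcal K$ be the set of pdf on $\mathcal S$ with values in $[\kappa^{-8},\kappa^8]$ and Lipschitz constant at most $4\kappa^8$. It is convex and compact for the uniform norm. It contains the conditional pdf of a state given its four neighbours. For $x\ge0$, put

$$\varphi(x)=\inf\big\{\alpha+\beta x:\ \alpha\ge0,\ \beta\ge1,\ \|g-g'\|_2^2\le\alpha+\beta\|Bg-Bg'\|_2^2\ \text{ for all } g,g'\in\mathcal K\big\}.$$

This function is concave and nondecreasing, with $\varphi(x)\ge x$ and $\varphi(tx)\le t\varphi(x)$ for $t\ge1$. By definition,

$$\|g-g'\|_2^2\le\varphi\big(\|Bg-Bg'\|_2^2\big),\qquad g,g'\in\mathcal K. \tag{1}$$

For $\alpha>0$, compactness and $[\mathcal A]3$ bound $\|Bg-Bg'\|_2$ away from zero on the pairs with $\|g-g'\|_2^2\ge\alpha$. Hence $\varphi(x)\to0$ as $x\to0$. If $\mathcal S$ is finite, then $\varphi(x)=O(x)$. Finally, we set

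$$\delta(m)=(\log\log m)^{-1/2},\qquad m\ge16.$$

### 2.2 Smoothing densities

Under (M1)–(M2), the law $P_y$ of $S$ given $Y=y$ has a pdf proportional to

$$\psi(s)\prod_{uv}a(s_u,s_v)\prod_{v\in\Lambda}b(y_v|s_v). \tag{2}$$

The *smoothing density* $f_{v|\Lambda}$ is its marginal at $v$. Substituting positive functions $\hat\psi,\hat a,\hat b$ in (2) defines the plug-in density $\hat f_{v|\Lambda}$. The edges are oriented arbitrarily if $\hat a$ is not symmetric. We study

$$\mathcal E_\Lambda=\frac1{|\Lambda|}\sum_{v\in\Lambda}E\|\hat f_{v|\Lambda}-f_{v|\Lambda}\|_1,$$

where the expectation is over $Y$, the estimates being held fixed.

A field on $\mathbb Z^2$ is *mixing* if its tail $\sigma$-field is trivial. Following Rebeschini and van Handel (2015), the pair $(S,Y)$ is *conditionally mixing* if

$$\lim_{m\to\infty}E\big|P(A\mid Y,S_{\Lambda_m^c})-P(A\mid Y)\big|=0 \tag{3}$$

for every event $A$ depending on finitely many states. The expectation in (3) is nonincreasing in the box, so any exhausting sequence of boxes may be used.

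We shall use an elementary bound twice. If $p$ and $q$ are joint pdf of a pair $(\xi,\zeta)$, inserting $q(\zeta)q(\cdot|\zeta)$ and applying the triangle inequality gives

$$\int p(\zeta)\,\|p(\cdot|\zeta)-q(\cdot|\zeta)\|_1\le2\|p-q\|_1. \tag{4}$$

### 2.3 Non parametric estimates

Theorem 2 applies to any estimates. Here is one choice, based on the coding method of Besag (1974).

Let $\mathcal S=[0,1]^d$ and $\mathcal Y=[0,1]^{d'}$, with Lebesgue measure. The *learning field* $(\hat S,\hat Y)$ follows (M1)–(M2) on $\{1,\dots,n\}^2$, with the same $a$ and $b$ and any boundary factor. Let $\Lambda^\circ$ be the set of sites whose coordinates are multiples of 4 not exceeding $n-2$.

Cut $\mathcal S$ and $\mathcal Y$ into cubes of side $h$, and let $[s]$ be the cube containing $s$. We take

$$1/h=\big\lceil(n^2/\log n)^{1/(2+q)}\big\rceil,\qquad q=\max(5d,d+d').$$

Let $\Lambda^\circ(t)$ be the set of $v\in\Lambda^\circ$ whose four neighbours have their states in $[t]$. Fix $s_0\in\mathcal S$ and define

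$$\hat\gamma(s|t)=\frac{1+\#\{v\in\Lambda^\circ(t):\hat S_v\in[s]\}}{h^d\,(1+\#\Lambda^\circ(t))},\qquad
\hat a(s,t)=\Big(\frac{\hat\gamma(s|t)\,\hat\gamma(t|s_0)}{\hat\gamma(s_0|t)}\Big)^{1/4},$$

$$\hat b(y|s)=\frac{1+\#\{v\in\Lambda^\circ:\hat S_v\in[s],\ \hat Y_v\in[y]\}}{h^{d'}\,(1+\#\{v\in\Lambda^\circ:\hat S_v\in[s]\})},\qquad\hat\psi=1.$$

## 3 Forgetting of boundary conditions

### 3.1 Hypothesis

This section assumes (M2), but neither (M1) nor $[\mathcal A]$. It uses two weaker conditions.

$[\mathcal B]$ There is a pdf $b_0$ on $\mathcal Y$ such that $\kappa^{-1}b_0(y)\le b(y|s)\le\kappa$ for all $y,s$.

$[\mathcal I(K)]$ $I(S_V;S_{V^c})\le K\ell$ for every square $V$ of side $\ell$.

A stationary Markov field with countable state space and finite Shannon entropy $H(S_0)$ satisfies $[\mathcal I(K)]$ with $K=4H(S_0)$. Indeed $I(S_V;S_{V^c})=I(S_V;S_{\partial V})\le H(S_{\partial V})$.

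No injectivity is assumed at this stage, so we estimate the part of the state that the observations can see:

$$X_v=b(\cdot|S_v)\in L^2(\nu),\qquad\|X_v\|_2^2\le\kappa.$$

### 3.2 Forgetting on average over the sites

**Proposition 1** *Let $\Lambda$ be a square in the index set of $S$, whose side $m\ge16$ is a power of 2. Assume $[\mathcal B]$, and assume $[\mathcal I(K)]$ for the squares contained in $\Lambda$. Then*

$$\frac1{m^2}\sum_{v\in\Lambda}E\big\|E[X_v\mid Y_{\Lambda\setminus v},S_{\Lambda^c}]-E[X_v\mid Y_{\Lambda\setminus v}]\big\|_2^2\le C(1+K)\delta(m). \tag{5}$$

*Proof of Proposition 1* We find a scale at which the estimator that knows the boundary tolerates some added noise. If the boundary were useful, this noise would destroy more information than $[\mathcal I(K)]$ allows.

The left side of (5) is at most $\kappa$, so we may suppose that $m$ is large. Let $A^2=\frac12\log\log m$. Let $M$ be the power of 2 in $[A^2,2A^2)$, and let $J=\lfloor\log m/(2\log M)\rfloor$.

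*Step 1: choice of a scale.* For $0\le j\le J$, partition $\Lambda$ into squares of side $mM^{-j}\ge\sqrt m$. Let $V_j(v)$ be the one containing $v$, and put

$$e_j(v)=E[X_v\mid Y_{V_j(v)\setminus v},S_{V_j(v)^c}]=E[X_v\mid Y_{\Lambda\setminus v},S_{V_j(v)^c}].$$

The two expressions agree by (M2). We regard $e_j(v)$ as a fixed function, of norm at most $\sqrt\kappa$, of the variables in the first expression. The second expression shows that it is a martingale in $j$. Hence there is $j<J$, fixed from now on, such that

$$\frac1{m^2}\sum_{v\in\Lambda}E\|e_{j+1}(v)-e_j(v)\|_2^2\le\frac\kappa J. \tag{6}$$

Write $r_i(v)=E\|X_v-e_i(v)\|_2^2$ and $\rho(v)=E\|X_v-E[X_v\mid Y_{\Lambda\setminus v}]\|_2^2$. The term of index $v$ in (5) equals $\rho(v)-r_0(v)$, which is at most $\rho(v)-r_{j+1}(v)$.

*Step 2: adding noise.* Fix a square $V$ of the $j$-th partition, of side $\ell$. Put $\lambda_0=A/(\ell\sqrt\kappa)\le1/2$. For $0\le\lambda\le\lambda_0$, let $P_\lambda$ be the model with the same state field and with emission pdf

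$$b_\lambda=(1-\lambda)b+\lambda b_0$$

on $V$. It is obtained by replacing each observation, with probability $\lambda$, by an independent draw from $b_0$.

By $[\mathcal B]$, $\int b_\lambda^2/b\,d\nu\le1+\kappa\lambda^2$ for each state. So, for $W\subset V$, the likelihood ratio of $(S,Y_W)$ between $P_\lambda$ and $P$ has second moment at most $\exp(A^2|W|/\ell^2)$. When $W$ belongs to the next partition, the two laws of $(S,Y_W)$ are therefore at $L^1$ distance at most $(e^{A^2/M^2}-1)^{1/2}\le2/A$.

We use this bound for $e_{j+1}(v)$, and the Cauchy–Schwarz inequality with $W=V$ for $e_j(v)-e_{j+1}(v)$. For $v\in V$,

$$E_\lambda\|X_v-e_j(v)\|_2^2\le E_\lambda\|X_v-e_{j+1}(v)\|_2^2+C\,E_\lambda\|e_j(v)-e_{j+1}(v)\|_2\le r_{j+1}(v)+\theta(v), \tag{7}$$

where

$$\theta(v)=C/A+Ce^{A^2/2}\big(E\|e_{j+1}(v)-e_j(v)\|_2^2\big)^{1/2}.$$

By (6), the mean of $\theta$ over $\Lambda$ is at most $C/A+C(\log m)^{1/4}J^{-1/2}\le C/A$.

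Let $x=E_\lambda[X_v\mid Y_{V\setminus v}]$ and $x'=E_\lambda[X_v\mid Y_{V\setminus v},S_{V^c}]$. The noisier observations can be simulated from the original ones, so the quadratic risk of $x$ is at least $\rho(v)$. The risk of $x'$ is at most that of $e_j(v)$, which is bounded in (7). Thus

$$E_\lambda\|x'-x\|_2^2\ge\rho(v)-r_{j+1}(v)-\theta(v).$$

The corresponding conditional pdf of $Y_v$ are $p=(1-\lambda)x+\lambda b_0$ and $p'=(1-\lambda)x'+\lambda b_0$. Both are at most $\kappa^2$, so

$$\mathrm{KL}(p'\|p)\ge\|\sqrt{p'}-\sqrt p\|_2^2\ge\|x'-x\|_2^2/(16\kappa^2).$$

Taking expectations,

$$I_\lambda(S_{V^c};Y_v\mid Y_{V\setminus v})\ge\frac{\rho(v)-r_{j+1}(v)-\theta(v)}{16\kappa^2}. \tag{8}$$

*Step 3: loss of information.* Let $F(\lambda)=I_\lambda(S_{V^c};Y_V)$. Then $0\le F\le K\ell$.

To pass from $\lambda$ to $\lambda+t$, one redraws the observations on a random set $D$, which contains each site independently with probability $t'=t/(1-\lambda)$. By data processing, $F(\lambda+t)$ is at most the mean over $D$ of $I_\lambda(S_{V^c};Y_{V\setminus D})$. We use the chain rule when $D$ is a singleton, and the bound $F(\lambda)$ otherwise:

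$$F(\lambda+t)\le F(\lambda)-t'(1-t')^{\ell^2-1}\sum_{v\in V}I_\lambda(S_{V^c};Y_v\mid Y_{V\setminus v}).$$

So $F$ is nonincreasing, and $-F'$ is almost everywhere at least the last sum. Since $\int_0^{\lambda_0}(-F')\le K\ell$, inequality (8) gives

$$\sum_{v\in V}\big(\rho(v)-r_{j+1}(v)-\theta(v)\big)\le16\kappa^2K\ell/\lambda_0\le CK\ell^2/A.$$

Summing over the squares $V$ bounds the left side of (5) by $C(1+K)/A$. □

### 3.3 Forgetting for stationary fields

For a field on $\mathbb Z^2$, let

$$\Delta_m=E\big\|E[X_0\mid Y_{\mathbb Z^2\setminus0},S_{\Lambda_m^c}]-E[X_0\mid Y_{\Lambda_m\setminus0}]\big\|_2^2. \tag{9}$$

**Theorem 1** *Let $S$ be a stationary field on $\mathbb Z^2$. Under (M2), $[\mathcal B]$ and $[\mathcal I(K)]$, for all $m\ge16$,*

$$\Delta_m\le\frac{C(1+K)}{\sqrt{\log\log m}}.$$

The field need not be Markov, ergodic or mixing. It enters the bound only through $K$.

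*Proof of Theorem 1* Take a square $\Lambda$ whose side is the power of 2 in $(m/2,m]$. For $v\in\Lambda$, the box $W=v+\Lambda_m$ contains $\Lambda$. Therefore

$$\sigma(Y_{\Lambda\setminus v})\subset\sigma(Y_{W\setminus v})\subset\sigma(Y_{\mathbb Z^2\setminus v},S_{W^c})\subset\sigma(Y_{\mathbb Z^2\setminus v},S_{\Lambda^c}).$$

Condition $X_v$ on these four $\sigma$-fields. By stationarity, the mean square distance between the two middle conditional expectations is $\Delta_m$. It is at most the distance between the two outer ones, which by (M2) is the term of index $v$ in (5). Averaging over $v$ concludes the proof. □

**Corollary 1** *Let $S$ be a stationary Markov field on $\mathbb Z^2$ with finite state space. Assume (M2) and $[\mathcal B]$, and assume that the functions $b(\cdot|s)$ are linearly independent in $L^2(\nu)$. Then $(S,Y)$ is conditionally mixing. Moreover, for $m\ge16$ and a constant $C_b$ depending only on the emission,*

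$$E\sum_{s\in\mathcal S}\big|P(S_0=s\mid Y,S_{\Lambda_m^c})-P(S_0=s\mid Y_{\Lambda_m})\big|\le C_b(\log\log m)^{-1/4}.$$

Suppose that the spins are binary and that each is flipped with probability $p$. The corollary applies for $p\notin\{0,\frac12,1\}$. For $p\in\{0,1\}$, property (3) is trivial, and for $p=\frac12$ it is equivalent to the mixing of $S$. So the conjecture of Rebeschini and van Handel holds for all stationary planar fields.

*Proof of Corollary 1* Let $\pi'$ and $\pi$ be the conditional laws of $S_0$ given the two $\sigma$-fields in (9). By linear independence, $E\sum_s|\pi'(s)-\pi(s)|\le C_b\Delta_m^{1/2}$. To condition further on $Y_0$, apply (4) to the joint laws $\pi'(s)b(y|s)$ and $\pi(s)b(y|s)$. Theorem 1, with $K=4\log|\mathcal S|$, then gives the stated bound.

Now tile the plane by squares of side $k$, and treat each square as one site. The new field is stationary and satisfies $[\mathcal I(kK)]$. Its emission densities are tensor products, so they are linearly independent and satisfy $[\mathcal B]$ with constant $\kappa^{k^2}$.

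Let $A$ depend on the states of one tile. The same argument gives boxes $W_m\uparrow\mathbb Z^2$ with

$$E|P(A\mid Y,S_{W_m^c})-P(A\mid Y_{W_m})|\to0.$$

Since $P(A\mid Y_{W_m})\to P(A\mid Y)$ in $L^1$ and the tile is arbitrary, (3) follows. □

## 4 L¹ convergence of the smoothing densities

On the line, local errors are summed against an exponential rate of forgetting. This is impossible here. The rate is not summable, and Proposition 1 concerns only boundary states drawn from the true model. We show instead that every law close to $P_y$ in relative entropy per site has nearly the same marginals.

### 4.1 Convergence of the non parametric estimates

**Lemma 1** *In the setting of Sect. 2.3, assume $[\mathcal A]$ and let $b$ be $\kappa$-Lipschitz. There is a constant $z>0$ such that, almost surely, for all large $n$,*

$$\sup|\log(z\hat a/a)|+\sup|\log(\hat b/b)|\le Ch,$$

*where $C$ depends on $\kappa,d,d'$.*

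*Proof of Lemma 1* Let $\gamma(s|t)=a(s,t)^4/Z(t)$ be the pdf of a state whose four neighbours equal $t$. By symmetry of $a$,

$$\gamma(s|t)\gamma(t|s_0)/\gamma(s_0|t)=a(s,t)^4/Z(s_0).$$

It is thus enough to show that $\hat\gamma/\gamma$ and $\hat b/b$ are uniformly $1+O(h)$.

The neighbours of the sites of $\Lambda^\circ$ are distinct, pairwise non adjacent and off the border. Given all other states, their states are independent, with pdf in $\mathcal K$. By Chernoff's bound, for some $c>0$, we have $\#\Lambda^\circ(t)\ge cn^2h^{4d}$ for all $t$, outside an event of probability at most $h^{-d}\exp(-cn^2h^{4d})$.

Next condition on the states outside $\Lambda^\circ$. The states in $\Lambda^\circ$ are then independent. For $v\in\Lambda^\circ(t)$, the probability that $\hat S_v\in[s]$ is $h^d\gamma(s|t)(1+O(h))$. When the lower bound above holds, Chernoff's bound shows that the count in $\hat\gamma$ has relative deviation larger than $xh$ with probability at most

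$$2\exp(-c'x^2n^2h^{5d+2})\le2n^{-c''x^2}.$$

There are polynomially many pairs of cubes. A large constant $x$ therefore makes the total probability summable in $n$.

In the same way, each cube $[s]$ contains at least $cn^2h^d$ of the states in $\Lambda^\circ$. Given $\hat S$, their observations fall independently in $[y]$ with probability $h^{d'}b(y|s)(1+O(h))$. The same bound applies, with $d+d'$ in place of $5d$. The added ones are negligible, and the Borel–Cantelli lemma concludes. □

### 4.2 Forgetting for the smoothing densities

Let $U_yg=b(y|\cdot)g/\int b(y|s)g(s)\mu(ds)$ be the Bayes operator. Under $[\mathcal A]$, for $g,g'\in\mathcal K$,

$$\kappa^{-10}\le U_yg\le\kappa^{10},\qquad\mathrm{KL}(U_yg'\|U_yg)\le\kappa^{10}\|U_yg'-U_yg\|_2^2\le C\|g'-g\|_2^2. \tag{10}$$

**Lemma 2** *Assume (M2) and $[\mathcal A]$. Let $V$ be a square whose side $m\ge16$ is a power of 2. Let $S$ be a field on a set containing $V\cup\partial V$, such that the pdf of $S_V$ given $S_{V^c}$ is proportional to the product of $a$ over the edges meeting $V$. Then, whatever the law of $S_{V^c}$,*

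$$\frac1{m^2}\sum_{v\in V}I(S_v;S_{V^c}\mid Y_V)\le C\varphi(\delta(m)).$$

*Proof of Lemma 2* Exactly $4\ell$ edges leave a square $W\subset V$ of side $\ell$. So the pdf of $S_W$ given $S_{W^c}$ is at most $\kappa^{8\ell}$ times the pdf with free boundary. Hence $I(S_W;S_{W^c})\le8\ell\log\kappa$, and Proposition 1 applies in $V$.

Let $g$ be the pdf of $S_v$ given $Y_{V\setminus v}$, and let $g'$ be its pdf given $(Y_{V\setminus v},S_{V^c})$. Both are mixtures of conditional pdf given the four neighbours, so both lie in $\mathcal K$. The conditional expectations in (5) are $Bg'$ and $Bg$. Also

$$I(S_v;S_{V^c}\mid Y_V)=E\,\mathrm{KL}(U_{Y_v}g'\|U_{Y_v}g).$$

The result follows from (10), (1), (5) and the concavity of $\varphi$. □

### 4.3 Stability in relative entropy

We recall a standard inequality. Let $R$ be a product measure. Let $G$ be a bounded function that changes by at most $c_i$ when its $i$-th argument changes. Then $\log E_Re^{t(G-E_RG)}\le t^2\sum c_i^2/8$ for all real $t$ (McDiarmid 1989). The variational formula for relative entropy gives, for every law $R'$,

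$$|E_{R'}G-E_RG|\le\Big(\tfrac12\,\mathrm{KL}(R'\|R)\sum_ic_i^2\Big)^{1/2}. \tag{11}$$

**Proposition 2** *Assume (M1), (M2) and $[\mathcal A]$, and let $0<\varepsilon\le1/16$. Let $y\mapsto Q_y$ be any probability kernel from $\mathcal Y^\Lambda$ to $\mathcal S^\Lambda$ such that $E\,\mathrm{KL}(Q_Y\|P_Y)\le\varepsilon|\Lambda|$. Then the marginal pdf $q_v$ of $Q_Y$ satisfy*

$$\frac1{|\Lambda|}\sum_{v\in\Lambda}E\|q_v-f_{v|\Lambda}\|_1\le C\sqrt{\varphi(\delta(1/\varepsilon))}.$$

*Proof of Proposition 2* Since $\varphi(x)\ge x$, we may suppose that $\varepsilon$ is small. Let $m$ be the power of 2 in $(\varepsilon^{-1/8}/2,\varepsilon^{-1/8}]$, and put $\omega=\varphi(\delta(m))$. Then $\omega\le C\varphi(\delta(1/\varepsilon))$, and both $1/m$ and $m^3\sqrt\varepsilon$ are at most $C\omega$.

If $L\le m^2$, then $\varepsilon|\Lambda|\le\sqrt\varepsilon$, and Pinsker's inequality is enough. Otherwise, place in $\Lambda$ a grid of squares of side $m$, called *cells*, separated by corridors of width one and avoiding the border. We can do so in such a way that the remaining set $\Gamma$ has at most $C|\Lambda|/m$ sites. These sites contribute at most $C/m$ to the average. Below, $\sum_v$ runs over the sites of the cells, and $V$ is the cell containing $v$.

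*Step 1: an auxiliary model.* Let $P'$ be the joint law under which $Y$ has its true distribution and $S$ has conditional law $Q_Y$. Define $P^*$ by drawing $S_\Gamma$ from $P'$, and then all other variables from the true conditional law given $S_\Gamma$. By the chain rule,

$$\mathrm{KL}(P'\|P^*)\le\mathrm{KL}(P'\|P)\le\varepsilon|\Lambda|.$$

Under $P^*$, assumption (M2) holds and Lemma 2 applies in every cell. Moreover, given $S_\Gamma$, the pairs $(S_V,Y_V)$ and the variables $Y_u$, $u\in\Gamma$, are independent.

Call a bounded function $G(s,y)$ *admissible* if it changes by at most $Cm^2$ with the variables of one cell, and by at most $C$ with one $y_u$, $u\in\Gamma$. The squares of these bounds sum to at most $Cm^2|\Lambda|$. We apply (11) given $S_\Gamma$, which has the same law under $P'$ and $P^*$, and then Jensen's inequality. For admissible $G$ this gives

$$|E'G-E^*G|\le Cm\sqrt\varepsilon\,|\Lambda|. \tag{12}$$

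*Step 2: one state in each cell.* Write $H'$ and $H^*$ for conditional entropies under $P'$ and $P^*$, the entropy of a pdf $g$ being $-\int g\log g$. Let $D$ contain one site of each cell. Let $p(s_D|y)$ be the marginal pdf of $P_y$ on $D$, and put $G=-\log p(s_D|y)$.

By (2), $G$ changes by at most $4\log\kappa$ with one observation, and by at most $10\log\kappa$ with one state of $D$. So $G$ is admissible. Data processing and the subadditivity of entropy give

$$E'G\le\varepsilon|\Lambda|+H'(S_D\mid Y)\le\varepsilon|\Lambda|+\sum_{v\in D}H'(S_v\mid Y).$$

In particular these entropies are finite. In the other direction, the nonnegativity of relative entropy and the conditional independence of the cells give

$$E^*G\ge H^*(S_D\mid Y)\ge H^*(S_D\mid Y,S_\Gamma)=\sum_{v\in D}H^*(S_v\mid Y_V,S_\Gamma).$$

The sites of the cells can be partitioned into $m^2$ such sets $D$. Summing over them and using (12), we obtain

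$$\sum_vH^*(S_v\mid Y_V,S_\Gamma)\le\sum_vH'(S_v\mid Y)+Cm^3\sqrt\varepsilon\,|\Lambda|. \tag{13}$$

*Step 3: the marginals of $Q_Y$ are nearly local.* Let $g_v$ and $g_v^*$ be the pdf of $S_v$ given $Y_{V\setminus v}$ under $P$ and under $P^*$. Bayes' formula defines them for every value of the observations, and they lie in $\mathcal K$. The pdf of $S_v$ given $Y_V$ are then $p_v=U_{Y_v}g_v$ and $p_v^*=U_{Y_v}g_v^*$.

By (10), the function $G=-\sum_v\log p_v^*(s_v)$ is admissible. Also $E^*G=\sum_vH^*(S_v\mid Y_V)$. Using (12), (13) and Lemma 2 under $P^*$,

$$\sum_vE\,\mathrm{KL}(q_v\|p_v^*)=E'G-\sum_vH'(S_v\mid Y)\le\sum_vI^*(S_v;S_\Gamma\mid Y_V)+Cm^3\sqrt\varepsilon\,|\Lambda|\le C\omega|\Lambda|. \tag{14}$$

*Step 4: return to the true model.* Let $d_V$ be the $L^1$ distance between the pdf of $Y_V$ under $P$ and under $P^*$, and let $\chi_V$ be the sign of their difference. The observations have the same law under $P$ and $P'$. So (12), applied to $G=m^2\sum_V\chi_V(y_V)$, gives

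$$m^2\sum_Vd_V\le Cm\sqrt\varepsilon\,|\Lambda|.$$

The conditional pdf of $Y_v$ given $Y_{V\setminus v}$ under $P$ and $P^*$ are $Bg_v$ and $Bg_v^*$. By (4), $E\|Bg_v-Bg_v^*\|_2^2\le2\kappa d_V$. Then (10), (1) and concavity yield

$$\sum_vE\,\mathrm{KL}(p_v^*\|p_v)\le C\varphi(Cm\sqrt\varepsilon)\,|\Lambda|\le C\omega|\Lambda|. \tag{15}$$

Finally, by (M2) and Lemma 2 under $P$,

$$\sum_vE\,\mathrm{KL}(f_{v|\Lambda}\|p_v)=\sum_vI(S_v;Y_{\Lambda\setminus V}\mid Y_V)\le\sum_vI(S_v;S_{V^c}\mid Y_V)\le C\omega|\Lambda|. \tag{16}$$

We apply Pinsker's inequality in (14), (15) and (16). The triangle and Cauchy–Schwarz inequalities complete the proof. □

### 4.4 Convergence of the smoothing densities

**Theorem 2** *Assume (M1), (M2) and $[\mathcal A]$. Let $\hat a,\hat b,\hat\psi$ be positive measurable functions such that*

$$\sup|\log(\hat a/a)|+\sup|\log(\hat b/b)|+L^{-2}\sup|\log(\hat\psi/\psi)|\le\varepsilon,$$

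*where $0<\varepsilon\le1/16$. Then, for every side $L$,*

$$\mathcal E_\Lambda\le C\sqrt{\varphi(\delta(1/\varepsilon))}.$$

*The right side does not depend on $L$ or $\psi$, and tends to zero with $\varepsilon$. For finite $\mathcal S$ it is $O\big((\log\log(1/\varepsilon))^{-1/4}\big)$.*

Multiplying $\hat a$ or $\hat\psi$ by a constant does not change $\hat f_{v|\Lambda}$, so the hypothesis is needed only up to such constants.

Unlike the bound of Monbet et al. (2008) on the line, this one requires injectivity and holds in mean over the observations. Neither restriction can simply be dropped. Take spins $\pm1$, $\psi=\hat\psi=1$, $a(s,t)=e^{\beta st}$ with $\beta$ large, and $\hat a(s,t)=e^{\beta st+\varepsilon(s+t)/2}$. If $b$ does not depend on $s$, the true smoothing laws are centred. The plug-in laws have, as $L\to\infty$, an average mean at least equal to the spontaneous magnetization, for every $\varepsilon>0$. If $B$ is injective but one symbol $y_0$ is equally likely under both spins, the same happens when all observations equal $y_0$.

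*Proof of Theorem 2* Let $Q_y$ be the plug-in law. The square has at most $2|\Lambda|$ edges, so the logarithms of the unnormalized densities of $Q_y$ and $P_y$ differ by at most $2\varepsilon|\Lambda|$. The same then holds for their normalizing constants. Hence $\mathrm{KL}(Q_y\|P_y)\le4\varepsilon|\Lambda|$ for all $y$. Proposition 2 gives the result if $4\varepsilon\le1/16$. Otherwise it follows from $\mathcal E_\Lambda\le2$ by enlarging $C$. □

**Corollary 2** *Under the assumptions of Lemma 1, use the estimates of Sect. 2.3. Almost surely, for all large $n$, the following bounds hold, with $C$ depending on $\kappa,d,d'$.*

1. *If the observed field has free boundary, then $\sup_L\mathcal E_\Lambda\le C\sqrt{\varphi(\delta(n))}$.*
2. *If its state field is the restriction to $\Lambda$ of any Gibbs measure on $\mathbb Z^2$ with interaction $a$, then $\mathcal E_\Lambda\le C\sqrt{\varphi(\delta(\min(n,L)))}$ for all $L\ge16$.*

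In particular, the learning field and the observed field may lie in different phases.

*Proof of Corollary 2* In the first case, Lemma 1 allows $\varepsilon=Ch$ in Theorem 2. In the second, $\psi$ is, up to a constant, a mixture of products of $a$ over the $4L$ edges leaving $\Lambda$. So we may suppose that $|\log\psi|\le4L\log\kappa$, and take $\varepsilon=C(h+1/L)$. It remains to note that $h$ is bounded by a negative power of $n$, and that the bounds are trivial when $\varepsilon>1/16$. □

## 5 Counterexamples

### 5.1 A non stationary planar field

Proposition 1 needs no stationarity, but it allows a set of exceptional sites of density zero. Such sites can exist.

**Theorem 3** *There are a mixing Markov field $S\in\{-1,1\}^{\mathbb Z^2}$ and a number $p_0<1/2$ with the following property. If $Y$ is obtained by flipping each spin independently with probability $p\in[p_0,1/2)$, then $(S,Y)$ is not conditionally mixing.*

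The example carries a sign from infinity to the origin through observed increments, as in Kaijser (1975). The sign is hidden from the observer by products of neighbouring signs, a device related to the examples of Rebeschini and van Handel (2015).

*Proof of Theorem 3*

*Construction.* Start from the brick wall graph. It has all horizontal edges of $\mathbb Z^2$, and the vertical edges from $(i,k)$ to $(i,k+1)$ for $i+k$ even. Delete vertical edges so as to merge bricks into the faces

$$T_*=(-\infty,0]\times[0,1],\qquad T_j=[j^2,(j+2)^2]\times\begin{cases}[0,1],&j\ge0\text{ even},\\ [1,2],&j\ge1\text{ odd}.\end{cases}$$

An *arc* is a path between two vertices of degree 3 whose inner vertices have degree 2. The faces $T_*$ and $T_0$ share an arc. The faces $T_j$ and $T_{j+1}$ share an arc of length $2j+3$. All other arcs have length at most 2, and we call them short.

Give $T_*$ the sign $+1$, and give the other faces, which are bounded, independent uniform signs. Let $\sigma_j$ be the sign of $T_j$. Give each arc the product of the signs on its two sides. The three arcs at a vertex of degree 3 then have product $+1$.

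Dilate the graph by 4, and assign to each arc a *region*, made at first of its inner lattice sites. At a vertex of degree 3, choose two perpendicular arcs. Add the diagonal site between them to the region of one of them, and add the vertex itself to the region of the third arc. The regions are now disjoint and connected, and the three regions at each such vertex are pairwise adjacent. Let $S_v$ be the sign of the arc whose region contains $v$, and let $S_v=1$ elsewhere.

*The field is mixing.* For each bounded face, $S_{\Lambda_m^c}$ does not involve its sign once $m$ is large. Kolmogorov's zero-one law applies.

*The field is Markov.* Let $F$ be finite, and condition on $S_{F^c}$. The undetermined arcs are those whose regions lie in $F$. Two assignments of their signs that satisfy the vertex relations differ on a finite subgraph with even degrees. Such a subgraph is the boundary of a finite set of bounded faces, and flipping these faces preserves the law. So the conditional law is uniform on these assignments.

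A relation involving an undetermined arc involves only regions that meet $F\cup\partial F$, by adjacency. By connectedness, every region that meets $F\cup\partial F$ lies in $F$ or meets $\partial F$. Hence the conditional law of $S_F$ depends only on $S_{\partial F}$.

*Estimation from $Y$ alone.* Put $\tau=1-2p$. We may generate $Y$ by revealing each spin with probability $\tau$, and tossing a fair coin otherwise. Call an arc *open* if a site of its region is revealed. Short arcs are open independently, with probability at most $c\tau$ for an absolute constant $c$.

Suppose that $T_*$ is joined to some $T_j$ by a path of faces crossing open arcs. A shortest such path crosses $k\ge1$ distinct short arcs and passes through ordinary bricks. It must start within distance $O(k)$ of the origin, so there are $O(k5^k)$ possible paths. The probability of a connection is thus $O(\sum_kk(5c\tau)^k)$. This is at most $1/10$ if $p_0$ is close enough to $1/2$.

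When there is no connection, flip all faces not joined to $T_*$. This preserves the law and the revealed spins, and it reverses every $\sigma_j$. So any guess of $\sigma_j$ from $Y$ is wrong with probability at least $0.45$.

*Estimation from $Y$ and distant states.* For every $m$, $S_{\Lambda_m^c}$ determines $\sigma_k$ for all large $k$, through a path of faces from $T_*$ that avoids $\Lambda_m$. A majority vote along the arc between $T_i$ and $T_{i+1}$ finds $\sigma_i\sigma_{i+1}$ with error probability at most $e^{-\tau^2i}$.

Fix $j$ such that $\sum_{i\ge j}e^{-\tau^2i}\le1/10$. For every $m$, $\sigma_j$ can then be guessed from $(Y,S_{\Lambda_m^c})$ with error probability at most $1/10$. The event $A=\{\sigma_j=1\}$ depends on finitely many spins, and the expectation in (3) is at least $0.35$ for all $m$. □

### 5.2 A stationary field in dimension three

Define $\Delta_m$ on $\mathbb Z^3$ as in (9), with cubes in place of squares.

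**Theorem 4** *There are a stationary Markov field on $\mathbb Z^3$, with countable state space and $H(S_0)<\infty$, and an emission satisfying $[\mathcal B]$, such that $\inf_m\Delta_m>0$.*

In the plane these assumptions give $\Delta_m\to0$, by Theorem 1. The example is a hierarchy of linear codes, in the spirit of generalized concatenation (Blokh and Zyablov 1974). A cube of side $\ell$ passes on about $\ell^{8/5}$ bits. This is more than the fluctuation $\ell^{3/2}$ of the noise and less than the area $\ell^2$.

The example does not satisfy $[\mathcal A]$, and its emission sees only one bit of the state. We do not know whether Theorem 2 or Corollary 1 holds on $\mathbb Z^3$.

*Proof of Theorem 4* Each site will carry a bit $\xi_v\in\mathbb F_2$, which is a function of $S_v$. The observation is $\xi_v$ with probability $1/2$, and an erasure symbol otherwise. This emission satisfies $[\mathcal B]$, with $b_0$ concentrated on the erasure symbol.

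*The codes.* Fix a large $j_0$. For $j\ge j_0$, put $\ell_j=2^{5j}$ and $u_j=2^{8j}$. Consider nested partitions of $\mathbb Z^3$ into cubes of side $\ell_j$, said to have level $j$. The *children* of a cube are its $2^{15}$ subcubes of the previous level, or its sites if $j=j_0$.

Given a configuration of bits, the *label* of a site is its bit. The *input* of a cube is the list of the labels of its children. The label of a cube of level $j$ is the image of its input by a linear map $\Phi_j$ into $\mathbb F_2^{3u_j}$. A configuration on a cube is a *codeword* if the inputs of this cube and of all its subcubes are annihilated by linear maps $\Psi_j$ into $\mathbb F_2^{c_j}$, one for each level. We choose $c_j,\Psi_j,\Phi_j$ by induction on $j$.

Given the erasures, let $Z_V$ be the space of codewords on $V$ supported by erased sites, and let $W_V$ be the space of their labels. For a site, both spaces are $\mathbb F_2$ if it is erased, and zero otherwise. For a cube $V$ of level $j$, let $T_V=\bigoplus W_{V'}$, the sum being over its children. The inputs of the elements of $Z_V$ form the space $T_V\cap\ker\Psi_j$.

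Set $c_j=\lfloor E\dim T_V\rfloor-u_j$. Call $V$ *good* if:

1. $u_j/2\le\dim T_V-c_j\le2u_j$;
2. for each child $V'$, $\Psi_j$ maps $\bigoplus_{V''\ne V'}W_{V''}$ onto $\mathbb F_2^{c_j}$;
3. $\Phi_j$ is injective on $T_V\cap\ker\Psi_j$.

We claim that the maps can be chosen so that $V$ is good with probability at least $1-3\exp(-2^{j-1})$.

First, $c_j\ge0$. For $j=j_0$ this holds because $E\dim T_V=\ell_{j_0}^3/2$. For $j>j_0$, a good child has $\dim W_{V'}\ge u_{j-1}/2$, so $E\dim T_V\ge2^{13}u_{j-1}\ge u_j$.

Changing one erasure changes $\dim T_V$ by at most 1. By McDiarmid's inequality, condition 1 fails with probability at most

$$2\exp\big(-u_j^2/(2\ell_j^3)\big)=2\exp(-2^{j-1}).$$

Now draw $\Psi_j$ and $\Phi_j$ independently and uniformly. Each child has $\dim W_{V'}\le u_j/4$. Under condition 1, each space in condition 2 thus has dimension at least $c_j+u_j/4$, and condition 2 fails with probability at most $\ell_j^3\,2^{-u_j/4}$. Under conditions 1 and 2, the space in condition 3 has dimension at most $2u_j$, so condition 3 fails with probability at most $2^{-u_j}$. For $j_0$ large, some deterministic choice of the maps therefore satisfies the claim.

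*The field.* Choose the nested partitions at random, with a uniform offset at each level. Almost surely the cubes containing the origin exhaust $\mathbb Z^3$. Good erasure patterns exist, so condition 2 shows that every codeword on a child extends to its parent. The uniform laws on codewords are therefore consistent. Given the partitions, they define the law of $\xi$.

Attach to each cube $V$ a connected set $R_V\subset V$, its *cable*, in the same way for all cubes of one level. At level $j_0$, take $R_V=V$. At level $j>j_0$, take a set of $O(\ell_j)$ sites containing the lowest corner of every child. The cable of a cube then meets the cable of each child.

For each cube $V$ with $v\in R_V$, the state $S_v$ contains a record. It gives the level of $V$, the position of $v$ in $V$, and the input of $V$.

The field $S$ is stationary. The origin has a record of level $j$ with probability $O(\ell_j^{-2})$, and this record has $O(u_j)$ bits. As $\sum_ju_j\ell_j^{-2}<\infty$, there are almost surely finitely many records at the origin, and $H(S_0)<\infty$.

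*The field is Markov.* Let $F$ be finite, and let $J$ be the highest level recorded on $\partial F$. Suppose that $R_V$ meets $F$. The union of the cables of $V$ and of its ancestors is connected and infinite, so it meets $\partial F$. Hence $V$ has level at most $J$. A record of level $J$ determines the partitions up to that level, so $S_{\partial F}$ determines all the cables meeting $F$.

Given $S_{F^c}$, the partitions are known. The undetermined inputs are those of the cubes with $R_V\subset F$. They are uniform subject to the equations given by the maps $\Psi_j$, and to the relations between the input of a cube and the labels of its children. Each relation involves two cables that intersect. If one of them lies in $F$, the other lies in $F$ or meets $\partial F$. The same alternative holds for every cable meeting $F$. So the conditional law of $S_F$ depends only on $S_{\partial F}$.

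*Failure of forgetting.* Declare the origin erased, and let $\Omega_0$ be the event that all cubes containing it are then good. For $j_0$ large,

$$P(\Omega_0)\ge1-6\sum_{j\ge j_0}\exp(-2^{j-1})\ge0.9.$$

On $\Omega_0$, repeated use of condition 2 gives, for every cube $V\ni0$, an element of $Z_V$ equal to 1 at the origin. Adding it to $\xi_V$ preserves the law and the observations. So $\xi_0$ is uniform given the partitions and $Y_{V\setminus0}$. The quadratic risk of any estimate of $\xi_0$ from $Y_{\Lambda_m\setminus0}$ is thus at least $0.9/4$.

On the other hand, the cable of a large cube $V\ni0$ leaves $\Lambda_m$, so $S_{\Lambda_m^c}$ gives its position and its input. Two codewords compatible with this input and with $Y_{V\setminus0}$ differ by an element of $Z_V$ with zero input. Its label on the child containing the origin is zero. On $\Omega_0$, condition 3 shows that its input on that child is zero too. Descending to level $j_0$, we find that the two codewords agree at the origin. The quadratic risk given $(Y_{\mathbb Z^3\setminus0},S_{\Lambda_m^c})$ is thus at most $0.1/4$.

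The two risks differ by at least $0.2$ for every $m$. Since $X_0$ is a nonconstant affine function of $\xi_0$, it follows that $\inf_m\Delta_m>0$. □
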